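\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\fbar}{\overline F}
\newcommand{\E}{\mathbb E}

\title{A direct proof that the survival score is proper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a direct proof of Dawid's theorem that the survival
  score is proper under independent right censoring.  The penalty paid
  at failure is exchanged for a running charge with the same mean,
  after which the true distribution is best outcome by outcome.  Fixed
  and random censoring need no separate treatment.
\end{abstract}

\section{Censored lifetimes}

A lifetime $T\geq0$ has distribution $P$, with density $p$, survivor
function $\fbar_P$ and hazard $\lambda_P=p/\fbar_P$.  Follow-up ends
at a time $C\in[0,\infty]$ that is independent of $T$.  The
distribution of $C$ is arbitrary, so $C$ may be constant or infinite.
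The data are $M=\min\{T,C\}$ and $\Delta=\mathbf 1(T\leq C)$.

We use the same notation for a forecast $Q$, also absolutely
continuous.  Where a survivor function vanishes, the hazard is given
any fixed positive value.  The relation $p=\lambda_P\fbar_P$ then
holds almost everywhere.

\section{The survival score}
\label{sec:score}

Take a concave function $\psi$ on $[0,\infty)$, or on $(0,\infty)$ if
the hazards are positive.  Let $\psi'$ be any choice of
supergradients; it is monotone, hence measurable.  We allow
$\psi'(0)=+\infty$, with $0\cdot\infty=0$.  The tangent to $\psi$ at
$b$ has intercept $\gamma(b)=\psi(b)-b\psi'(b)$ and lies above the
graph:
\begin{equation}
  \label{eq:tangent}
  \gamma(b)+a\psi'(b)\geq\psi(a).
\end{equation}
Equality holds when $a=b$, and only then if $\psi$ is strictly
concave.

The forecast $Q$ incurs the penalty
\begin{equation}
  \label{eq:score}
  S(Q)=\int_0^M\gamma\{\lambda_Q(u)\}\,du+\psi'\{\lambda_Q(M)\}\,\Delta,
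\end{equation}
whose mean we write as $S(P,Q)$.  The rule is \emph{proper} if
$S(P,Q)\geq S(P,P)$, and \emph{strictly proper} if, in addition, a
finite minimum is attained only at $Q=P$.

Means are taken term by term: for each forecast considered, $P$
included, the two terms of \eqref{eq:score} are to have expectations
in $[-\infty,\infty]$ that are not opposite infinities.  Integrability
is left tacit in \cite{dawid}, and \S\ref{sec:int} shows that the
theorem needs some condition of this kind.

\section{Propriety}
\label{sec:proper}

By independence, $\Pr(M\geq u)=\fbar_P(u)\Pr(C\geq u)$.  So, for
measurable $f\geq0$,
\begin{align}
  \E\{f(M)\Delta\}
  &=\int_0^\infty f(u)\,p(u)\Pr(C\geq u)\,du\nonumber\\
  &=\int_0^\infty f(u)\,\lambda_P(u)\Pr(M\geq u)\,du
   =\E\int_0^M f(u)\,\lambda_P(u)\,du,
  \label{eq:exchange}
\end{align}
the last step by Tonelli's theorem.  On taking positive and negative
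parts, this extends to every $f$ for which the left side exists.

Put $f=\psi'(\lambda_Q)$.  Then $S(Q)$ has the same mean as
\[
  S^*(Q)=\int_0^M\left[\gamma\{\lambda_Q(u)\}
    +\lambda_P(u)\,\psi'\{\lambda_Q(u)\}\right]du.
\]
By \eqref{eq:tangent}, with probability one,
\begin{equation}
  \label{eq:path}
  S^*(Q)\geq\int_0^M\psi\{\lambda_P(u)\}\,du=S^*(P).
\end{equation}
Taking means gives $S(P,Q)\geq S(P,P)$.

\subsection{Strict propriety}

Let $\psi$ be strictly concave, let $\Pr(C>u)>0$ for all finite $u$,
and suppose $S(P,Q)=S(P,P)$ is finite.  The two sides of
\eqref{eq:path} are then almost surely finite and equal.  By the
equality case of \eqref{eq:tangent}, almost surely
$\lambda_Q=\lambda_P$ almost everywhere on $(0,M)$.  Since
$\Pr(M>u)>0$ whenever $\fbar_P(u)>0$, the hazards agree almost
everywhere on $\{\fbar_P>0\}$.

Each survivor function equals $\exp(-\int_0^u\lambda)$ before its
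first zero.  The two therefore coincide while both are positive, and
by continuity, if one reaches zero, so does the other.  Hence $Q=P$,
and we have proved the following.

\medskip\noindent
\textbf{Theorem} (Dawid \cite{dawid}).  \emph{For every concave $\psi$
  and every censoring time $C$ independent of $T$, the rule
  \eqref{eq:score} is proper.  It is strictly proper if $\psi$ is
  strictly concave and $\Pr(C>u)>0$ for all finite $u$.}

\subsection{Entropy and discrepancy}

The associated quantities can now be read off.  The right side of
\eqref{eq:path} gives the entropy,
\begin{equation}
  \label{eq:entropy}
  H(P)=S(P,P)=\E\int_0^M\psi\{\lambda_P(u)\}\,du.
\end{equation}
Let $\rho(a,b)=\gamma(b)+a\psi'(b)-\psi(a)$ be the gap in
\eqref{eq:tangent}.  When $H(P)$ is finite, subtraction in
\eqref{eq:path} and Tonelli's theorem give the discrepancy,
\[
  S(P,Q)-H(P)=\int_0^\infty\rho\{\lambda_P(u),\lambda_Q(u)\}\Pr(M>u)\,du.
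\]

\section{Integrability}
\label{sec:int}

This section explains the conventions of \S\ref{sec:score}.  It is not
used in the proof above.

\subsection{A constant score}

It is not enough for the total score to be integrable.  Take
$C=\infty$ and $\psi(x)=-e^x$, so that $\gamma(x)=(x-1)e^x$.  For
$a\geq0$ let $Q_a$ have hazard $\lambda_a(u)=1+ae^u$.  Since
$\lambda_a'=\lambda_a-1$, the function $\gamma(\lambda_a)$ is the
derivative of $e^{\lambda_a}$, and so
\[
  S(Q_a)=\left\{e^{\lambda_a(T)}-e^{1+a}\right\}-e^{\lambda_a(T)}=-e^{1+a}
\]
whatever the value of $T$.  If $P$ is the standard exponential
distribution $Q_0$, every $Q_a$ with $a>0$ scores better than the
truth.  For these forecasts the two terms of \eqref{eq:score} have
means $+\infty$ and $-\infty$, the case excluded in
\S\ref{sec:score}.

\subsection{An infinite minimum}

An infinite minimum need not be unique.  Take $C=\infty$,
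$\psi(x)=-x^2$ and $P$ uniform on $(0,1)$.  Then $S(P)=-1-1/(1-T)$,
which has mean $-\infty$.  Doubling the hazard on $[0,\frac12]$
changes the score by a bounded amount, so the mean is still $-\infty$.

\subsection{Conditional integrability}

The calculation in \cite{dawid} can also be justified when $S(P)$ and
$S(Q)$ have means but the term-by-term condition holds only given $C$.
This case is covered too.  Given $C$, the lifetime still has
distribution $P$, so \eqref{eq:exchange} holds with $\E(\cdot\mid C)$
in place of $\E$.  Thus $S$ and $S^*$ have the same conditional means,
and \eqref{eq:path} again yields $S(P,Q)\geq S(P,P)$.  Equal finite
means force equal finite conditional means, and hence almost sure
equality in \eqref{eq:path}, which is all that the strictness argument
uses.

\section*{Comment}

The score was introduced, and its propriety stated, by Dawid and Musio
\cite[\S3.5]{dm}.  Rindt et al.\ \cite{rindt} proved the logarithmic
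case by conditioning on $C$.  The only earlier proof for general
$\psi$ that I know is Dawid's \cite{dawid}.  It evaluates the expected
score, entropy and discrepancy for fixed $C=c$, and then averages over
$c$.  A second interchange of integrals gives the formulae for random
censoring, and an integration by parts, under a condition on the
boundary term, gives \eqref{eq:entropy}.

That proof is already short, and it shares with this one the relation
$p=\lambda_P\fbar_P$ and the tangent inequality, whose use for scoring
rules is familiar from Savage \cite{savage}.  The saving here comes
from comparing forecasts outcome by outcome, in \eqref{eq:path}.
Neither expected score has to be evaluated, and there is no
fixed-censoring stage to be averaged afterwards.  Formula
\eqref{eq:entropy} also appears without integration by parts or a
boundary condition.

Identity \eqref{eq:exchange} is classical.  It is the simplest case of
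the compensator formula for counting processes \cite{aalen}, although
no martingale theory is needed for it.  The idea of applying that
formula to a loss function comes from least-squares estimation of
intensities \cite{rb,cgg}, which corresponds to $\psi(x)=-x^2$.

Finally, the proof of propriety uses independence only through
\eqref{eq:exchange}, which says that observed failures occur at rate
$\lambda_P$ among those still at risk.  Propriety therefore persists
under any dependent censoring with this property; see Kalbfleisch and
MacKay \cite{km} for such models.

\end{document}
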